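# Square-Root Sparsity Does Not Suffice Beyond One Step: The Limits of Granger-Causality Inference in Sparse Gaussian VARs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dettaa and Wang (2024) give a sufficient condition for root-$n$ inference on multi-horizon Granger causality in a high-dimensional vector autoregression (VAR). It involves the row and column sparsity $k_A$ of the slopes, the sparsity $k_U$ of the innovation covariance, and a norm $k_W$ of the inverse instrument covariance. We determine how far it can be relaxed, up to a factor $\log d$, for Gaussian VARs of dimension $d\gg n$ with a fixed horizon $h$ and $(k_A+k_U)\log d=o(\sqrt n)$. Let
$$s_h=\min\big\{(k_A+k_U)k_W,\ k_A^{\min\{(h+1)/2,\,2\}}\big\}.$$
If $s_h\log d=o(\sqrt n)$, a calibrated two-stage estimator is asymptotically normal with the variance of Dettaa and Wang. If $s_h/\sqrt n\to\infty$, no estimator or test attains the root-$n$ rate uniformly. This converse requires at least two lags and a compatibility bound on $k_W$. Both results extend to approximate sparsity. With identity innovation covariance and $h\ge2$, the critical sparsity is $n^{1/3}$, where the existing condition covers $n^{1/11}$.

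## 1 Introduction

This paper asks how sparse a large VAR must be for Granger non-causality at horizon $h$ to be testable at the parametric rate. Dettaa and Wang (2024), henceforth DW, observe that a sparse VAR can have dense local projections (LPs). They therefore restrict only the VAR and use its innovations as instruments. For exactly sparse Gaussian systems, their growth condition requires
$$k_Wk_Uk_A^{3.5}\log d=o(\sqrt n),\qquad k_W^2k_A^{4.5}\sqrt{\log d}=o(\sqrt n).\tag{1.1}$$
A single regression with $k$ nonzero coefficients needs only $k\log d=o(\sqrt n)$. We show that part of this gap can be closed and that the rest cannot.

Our results concern Gaussian VARs at a fixed horizon, with slopes and innovation covariance sparser than $\sqrt n/\log d$. There are three contributions.

First, we prove a lower bound inside the model class of DW. When $s_h/\sqrt n\to\infty$, some Granger-causal effects of larger order than $n^{-1/2}$ cannot be distinguished from zero. The bound needs at least two lags, $d/n\to\infty$, a sufficiently large constant in the definition of the class, and the compatibility bound (4.2). It can bind even when the innovation covariance is known.

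Second, we construct a polynomial-time estimator that reaches this boundary up to a factor $\log d$. It uses the moment equation of DW, but adjusts one nuisance estimate against the directions in which the other can err. The asymptotic variance is unchanged.

Third, we identify the role of the horizon. The worst-case boundary tightens from $h=1$ to $h=2$ and again to $h=3$. It then stays fixed, although the support of the LP can keep growing.

The table gives the admissible order of $k=k_A$ under exact sparsity, ignoring logarithms. "Sharp" refers to the lower bound under the restrictions just listed.

| $k_U$ | $k_W$ | Horizon | DW | This paper |
|---|---|---|---|---|
| $1$ | $1$ | any | $n^{1/9}$ | $n^{1/2}$ (sufficient) |
| $1$ | $\sqrt k$ | $h\ge2$ | $n^{1/11}$ | $n^{1/3}$ (sharp) |
| $k$ | $k$ | $h=2$ | $n^{1/13}$ | $n^{1/3}$ (sharp) |
| $k$ | $k$ | $h\ge3$ | $n^{1/13}$ | $n^{1/4}$ (sharp) |

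*Relevant literature.* Besides DW, sufficient conditions for inference on high-dimensional dynamic responses appear in Krampe et al. (2023), Adamek et al. (2024), Gao et al. (2026) and Yu et al. (2026). Deshpande et al. (2019) treat one-step VAR coefficients at sparsity $o(\sqrt n/\log d)$.

The closest lower bounds are those of Ren et al. (2015), Cai and Guo (2017) and Bradic et al. (2022). They concern independent data and are linear in the sparsity. We borrow their device of hiding weak coefficients at random positions. We also use the fact that $q$ signals at noise level can be hidden among $q^2$ coordinates (see Collier et al., 2017). The new step is a network that combines these two forms of hiding within row and column sparsity constraints. It yields a bound that is superlinear in the sparsity.

For the upper bound, the principle that one accurate nuisance estimate suffices when the other satisfies moment constraints appears in Bradic et al. (2022) and Gu (2026). Our way of enforcing the constraints adapts Blackwell (1956) approachability with exponential weights, as used for multiaccuracy by Okoroafor et al. (2025). Cross-fitting with gaps is also established; see Yu et al. (2026).

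*Outline.* Section 2 gives the framework and a motivating example. Section 3 defines the estimator, and Section 4 states the results. Section 5 builds the least favorable designs, and Section 6 concludes. The Appendix contains all proofs.

*Notation.* For matrices, $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are induced norms, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{\max}$ is the largest absolute entry. The $i$th coordinate vector is $v_i$, and $0^0=0$. Positive constants $c,C$ do not depend on $n$ or on the model within the class. We write $\lambda=\sqrt{\log d/n}$.

## 2 Econometric framework and motivation

### 2.1 Multi-horizon Granger-causal parameters

We observe $w_1,\dots,w_n$ from the stationary $d$-dimensional process
$$w_t=A_1w_{t-1}+\dots+A_pw_{t-p}+u_t,\qquad u_t\ \text{i.i.d. }\mathcal N(0,\Sigma_u).$$
Its first two coordinates are $y_t$ and $x_t$. Both $p$ and $h$ are fixed. Let $\mathbf A$ be the companion matrix and $W_t=(w_t',\dots,w_{t-p+1}')'$. Then
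$$y_{t+h}=\beta'W_t+e_t,\qquad \beta'=v_1'\mathbf A^h,$$
where $e_t$ is linear in $u_{t+1},\dots,u_{t+h}$.

Let $v_{x,j}$ select $x_{t-j+1}$ from $W_t$. The target is $\theta\in\mathbb R^p$ with $\theta_j=v_{x,j}'\beta$, which DW denote by $\beta_{1,h}$. Non-causality at horizon $h$ means $\theta=0$. This is stronger than a zero impulse response, which restricts only $\theta_1$ (Dufour and Renault, 1998).

### 2.2 Weak links accumulate across equations

Take three groups $z,\xi,w_Q$ of $k$ series each, with $\Sigma_u=I$ and $k\lambda\le1$. Let $O$ be the $k\times k$ matrix of ones and $\mathbf 1=k^{-1/2}(1,\dots,1)'$. Suppose $x$ and $z$ are white noise and
$$\xi_t=\mathbf 1x_{t-1}+\lambda Oz_{t-1}+u_{\xi,t},\qquad w_{Q,t}=\lambda Oz_{t-2}+u_{Q,t},\qquad y_t=\mathbf 1'w_{Q,t-1}+u_{y,t}.$$
Here $\theta=0$ at $h=2$.

Consider a first stage that is exact except that it sets the entries of size $\lambda$ to zero. Its fitted LP is zero. Its fitted instrument for $x_{t-1}$, given by (3.2) below, is $x_{t-1}-\mathbf 1'(\xi_t-\mathbf 1x_{t-1})$. The covariance of this instrument with $y_{t+2}$ is $-k^2\lambda^2$. The plug-in moment equation therefore has a bias above $n^{-1/2}$ once $k\gg n^{1/4}$.

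Calibration reduces this bias to order $k^{3/2}\lambda^2$. A randomized version of the same network shows that the resulting threshold $n^{1/3}$ cannot be improved.

## 3 Calibrated two-stage estimation

### 3.1 Identification

Let $U_t=(u_t',\dots,u_{t-p+1}')'$ and $\Sigma_{UW}=\mathbb E[U_tW_t']$. This matrix is block lower triangular with blocks $\Sigma_u\Psi_{i-j}'$, where the $\Psi_i$ are the moving-average coefficients. Put $B_0=I$ and $B_i=-A_i$. The lag polynomials $B$ and $\Psi$ are inverses, so
$$\Sigma_{UW}^{-1}=\mathbf B\mathbf S^{-1},\qquad \mathbf S=I_p\otimes\Sigma_u,\tag{3.1}$$
where $\mathbf B$ is block lower triangular with blocks $B_{i-j}'$.

Let $X_t=(W_t',W_{t-p}')'$ and $\Gamma=\mathbb E[X_tX_t']$. Coefficient vectors on $W_t$ are padded with zeros when applied to $X_t$. We have $U_t=\mathbf CX_t$, where each block row of $\mathbf C$ is a shift of $(B_0,\dots,B_p)$. After normalization, the instrument of DW for $\theta_j$ is
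$$\eta_{j,t}=v_{x,j}'\Sigma_{UW}^{-1}U_t=\pi_j'X_t,\qquad \pi_j=\mathbf C'\mathbf S^{-1}\mathbf B'v_{x,j}.\tag{3.2}$$
Since $U_t$ is independent of $W_{t-p}$, we have $\Gamma\pi_j=v_{x,j}$. Hence, for all fixed $\pi$ and $b$,
$$v_{x,j}'b+\mathbb E\big[\pi'X_t(y_{t+h}-b'X_t)\big]=\theta_j-(\pi-\pi_j)'\Gamma(b-\beta).\tag{3.3}$$
The aim is to make the last term small.

### 3.2 Calibration

Consider either of the scores
$$g_t(b)=X_t(y_{t+h}-b'X_t),\qquad g_t(b)=v_i-X_tX_t'b.$$
Each has mean $\Gamma(b^*-b)$, with target $b^*=\beta$ or $b^*=\Gamma^{-1}v_i$, respectively.

The calibration routine takes a starting value $b^0$, a radius $\varrho$, and a matrix $D$ whose columns are test directions. It uses $T\asymp n/\ell$ blocks of $\ell=\lceil2\log d/\log(1/\varphi)\rceil$ consecutive dates, where $\varphi$ is the stability constant in Assumption 4.1.

Let $\bar g_\tau$ be the average score in block $\tau$. Set $\gamma=\varrho^{-1}\sqrt{\log d/T}$ and $S_0=0$. For $\tau=1,\dots,T$, compute
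$$a_\tau=D\sinh(\gamma S_{\tau-1}),\qquad b_\tau=b^0+\varrho\frac{a_\tau}{\|a_\tau\|_2},\qquad S_\tau=S_{\tau-1}+D'\bar g_\tau(b_\tau).\tag{3.4}$$
Here $\sinh$ acts entrywise and $0/0=0$. The output is $\bar b=T^{-1}\sum_\tau b_\tau$.

### 3.3 The estimator

Split the usable dates into two consecutive halves. Reserve one for evaluation, and take four folds of length of order $n$ from the other. Cut folds 1 and 4 into blocks as above. The *pieces* are these blocks, folds 2 and 3, and the evaluation half. Leave at least $\ell$ periods between the raw observations used by different pieces. Below, $\operatorname{avg}$ is the average over the current fold or half.

1. For each $i\le dp$, calibrate toward $\Gamma^{-1}v_i$ on fold 1, with $b^0=0$, $D=I$ and $\varrho=C_0$. Collect the outputs as the columns of $\hat\Pi$, and put $Z_t=\hat\Pi'X_t$.

2. On fold 2, for each equation $i$, minimize $\|a\|_1$ subject to
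$$\|\operatorname{avg}Z_t(w_{i,t+1}-W_t'a)\|_\infty\le C_1\lambda.$$
Set entries of absolute value at most $6C_1\lambda$ to zero. This gives $\hat{\mathbf A}$.

3. On fold 3, hard-threshold the residual second-moment matrix at $2C_2\lambda$ to obtain $\hat\Sigma_u$. Form the plug-in values $\hat\beta,\hat\pi_j,\hat{\mathbf B},\hat{\mathbf C},\hat{\mathbf S}$.

4. On fold 4, calibrate one nuisance, starting from its plug-in value and using $\varrho=\ell^{-1/2}$.
   - If the first term attains the minimum in (4.1), calibrate $\hat\beta$ with $D=[I,\ \hat{\mathbf C}'\hat{\mathbf S}^{-1}]$.
   - Otherwise calibrate each $\hat\pi_j$. The columns of $D$ are then the transposed rows of $I,\hat{\mathbf A},\dots,\hat{\mathbf A}^{h-1}$.

   Leave the other nuisance unchanged, and call the results $\tilde\beta$ and $\tilde\pi_j$.

5. On the evaluation half, put $\hat\eta_t=(\tilde\pi_j'X_t)_{j\le p}$ and $\hat e_t=y_{t+h}-\tilde\beta'X_t$. Compute
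$$\tilde\theta_j=v_{x,j}'\tilde\beta+\operatorname{avg}\hat\eta_{j,t}\hat e_t,\qquad \hat V=\sum_{|m|<h}\operatorname{avg}(\hat e_t\hat e_{t+m})\operatorname{avg}(\hat\eta_t\hat\eta_{t+m}').$$

Exchange the halves and average the two results, keeping the names $\tilde\theta$ and $\hat V$. If a step is undefined, return $\tilde\theta=0$ and $\hat V=I$.

**Remarks.**

(i) The constants $C_0,C_1,C_2$ are chosen sufficiently large, in that order. They depend only on the fixed constants of the class. Step 4 also uses knowledge of which term in (4.1) is smaller.

(ii) In the first case of Step 4, the LP residual is made nearly uncorrelated with the lagged variables and with $\hat{\mathbf S}^{-1}\hat U_t$. In the second, the instrument error is made nearly uncorrelated with all fitted forecasts up to horizon $h-1$.

## 4 Asymptotic properties and their limits

### 4.1 Assumptions

Fix $K\ge1$, $\varphi\in(0,1)$ and $\mu,\mu_u\in[0,1)$. The indices $k_A,k_U,k_W\ge1$ may grow with $n$.

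**Assumption 4.1.** The model belongs to the class $\mathcal M_n$ of Gaussian VAR($p$) models with the following properties.

(i) Every row and column $a$ of $(A_1,\dots,A_p)$ satisfies $\sum_i|a_i|^\mu\le Kk_A$.

(ii) For all $m\ge0$, $\|\mathbf A^m\|_2\le K\varphi^m$ and $\max\{\|\mathbf A^m\|_1,\|\mathbf A^m\|_\infty\}\le Kk_A\varphi^m$.

(iii) The eigenvalues of $\Sigma_u$ lie in $[1/K,K]$, and every row $a$ of $\Sigma_u$ satisfies $\sum_i|a_i|^{\mu_u}\le Kk_U$.

(iv) $\|\Sigma_{UW}^{-1}\|_\infty\le Kk_W$.

Up to constants, these are the structural parts of DW's Assumption 4.1. Its remaining parts hold automatically in $\mathcal M_n$. Lemma 4.1 gives the first-stage rate, Gaussianity gives the moment and concentration bounds, and the proof of Theorem 4.2 gives the long-run variance bounds.

Define the effective sparsities $\kappa_A=k_A\lambda^{-\mu}$ and $\kappa_U=k_U\lambda^{-\mu_u}$. Let
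$$s_h=\min\{(\kappa_A+\kappa_U)k_W,\ \kappa_AL_h\},\qquad L_h=\begin{cases}1,&h=1,\\ k_A^{1/(2-\mu)},&h=2,\\ k_A,&h\ge3.\end{cases}\tag{4.1}$$
For $\mu=\mu_u=0$, this is the index in the abstract.

**Condition 4.1.** $d\ge n$ and $(\kappa_A+\kappa_U)\log d=o(\sqrt n)$.

This is the usual square-root sparsity range. It implies $\lambda\to0$. For $d\ge n$, part (i) of DW's growth condition, with their sub-Gaussian rates $\nu_n=\tilde\nu_n=\log d$, implies both Condition 4.1 and $s_h\log d=o(\sqrt n)$.

### 4.2 Theoretical results

**Lemma 4.1 (First stage).** *Under Assumption 4.1 and Condition 4.1, with probability tending to one uniformly over $\mathcal M_n$,*
$$\|\hat{\mathbf A}-\mathbf A\|_l\le C\kappa_A\lambda,\qquad\|\hat\Sigma_u-\Sigma_u\|_l\le C\kappa_U\lambda,\qquad l\in\{1,2,\infty\}.$$

Let $\eta_t=(\eta_{j,t})_{j\le p}$, and let $V$ be the long-run variance of $\eta_te_t$. This is the asymptotic variance of the DW estimator.

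**Theorem 4.2 (Attainability).** *Under Assumption 4.1 and Condition 4.1, uniformly over $\mathcal M_n$,*
$$\tilde\theta-\theta=\frac1n\sum_t\eta_te_t+O_p\Big(\frac{s_h\log d}{n}\Big)+o_p(n^{-1/2}),\qquad \hat V-V=o_p(1).$$
*If also $s_h\log d=o(\sqrt n)$, then $\sqrt n\,\hat V^{-1/2}(\tilde\theta-\theta)\xrightarrow{d}\mathcal N(0,I_p)$ uniformly over $\mathcal M_n$.*

The main result is the converse.

**Theorem 4.3 (Lower bound).** *Let $p\ge2$ and let Condition 4.1 hold. Suppose that, for a fixed integer $r\ge0$,*
$$k_W^2\le k_A^{2/(2-\mu)}k_U^{\,r},\tag{4.2}$$
*and that $K$ exceeds a constant depending only on $(p,h,r,\varphi)$.*

*(i) Let $N=N_n$ be integers with*
$$\sqrt n\le N\le s_h,\qquad N^3=o(n\kappa_A^2),\qquad N^2=o(d).\tag{4.3}$$
*Then every sequence of tests $\psi_n$ satisfies*
$$\liminf_{n\to\infty}\Big\{\sup_{\mathcal M_n:\ \theta=0}\mathbb E\psi_n+\sup_{\mathcal M_n:\ \theta_2\ge N/n}\mathbb E(1-\psi_n)\Big\}\ge1.$$
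*If $r=0$ and $\kappa_U\le\kappa_A$, this remains true in the subclass with $\Sigma_u=I$.*

*(ii) If $s_h/\sqrt n\to\infty$ and $d/n\to\infty$, then (4.3) has a solution with $N/\sqrt n\to\infty$. In particular, no estimator of $\theta$ is root-$n$ consistent uniformly over $\mathcal M_n$.*

Bound (4.2) ensures that our construction can realize instruments with $\ell_1$ norm of order $k_W$. It holds whenever $k_U$ grows at least like a positive power of $n$ and $k_W$ grows at most polynomially.

For diagonal $\Sigma_u$, (4.2) with $r=0$ loses nothing. Indeed, Hölder's inequality gives
$$\|a\|_1\le\Big(\sum_i|a_i|^\mu\Big)^{1/(2-\mu)}\|a\|_2^{2(1-\mu)/(2-\mu)},\tag{4.4}$$
so (3.1) already yields $\|\Sigma_{UW}^{-1}\|_\infty\le Ck_A^{1/(2-\mu)}$.

For example, take exact sparsity $k$, $\Sigma_u=I$, $k_U=1$, $k_W=\sqrt k$ and $p,h\ge2$. Then $s_h=k^{3/2}$, so the threshold is $n^{1/3}$. If $n^{1/3}\le k=o(n^{2/5})$, $k^3=o(d)$ and Condition 4.1 holds, the minimax rate lies between $k^{3/2}/n$ and $k^{3/2}\log d/n$, up to constants. One-step inference in the same class is still root-$n$, because $s_1=k$.

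## 5 Least favorable designs

This section constructs the priors used for Theorem 4.3. The variable $x$ reaches $y$ through two groups of series, $P$ and $Q$.

To see the mechanism, suppose both groups have size $q^2$. An observed series that loads with size $n^{-1/2}$ on $q$ random members of each group cannot be singled out among many candidates. It shifts the covariance between the normalized group sums by $1/n$. It also enters only a fraction $1/q$ of the equations, so about $k_Aq$ such series fit within the sparsity budget. Together they imitate a direct effect of $P$ on $Q$.

*Sizes.* Let $N$ satisfy (4.3), and put $\kappa=\max\{\kappa_A,\kappa_U\}$. Let $q_P$ and $q_Q$ be the largest powers of two not exceeding $N/\kappa$ and $N/\kappa_A$, respectively. Since $s_h\le\kappa_A^2$, Condition 4.1 and (4.3) give
$$q_P\to\infty,\quad q_P\le2k_W,\quad q_P\le q_Q\le L_h\le k_A\le\kappa_A,\quad Nq_Q^2=o(n),\quad\kappa_A\ge n^{1/4}.\tag{5.1}$$
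In particular, $h\ge2$ and $q_Q^2=o(\sqrt n)$. By (4.2) and the definition of $L_h$, we can factor
$$q_P^2=b_0b_1\cdots b_r,\qquad q_Q^2=c_1\cdots c_{h-1}$$
into powers of two with $b_0,c_i\le8k_A^{2/(2-\mu)}$ and $b_i\le2k_U$ for $i\ge1$.

*Mediators.* Let $\mathcal T$ be a forest of depth $r$ with $b_0$ roots, in which each node at depth $i-1$ has $b_i$ children. Let $P$ be its $q_P^2$ nodes at depth $r$. Write $\mathbf 1_i$ for the nonnegative unit vector that is constant on depth $i$ and zero elsewhere.

Let $\Lambda$ have entry $b_i^{-1/2}$ in position (parent, child) for each child at depth $i$, and zeros elsewhere. Define
$$\Sigma_{\mathcal T}=(I-\Lambda)(I-\Lambda)'.$$
The matrix $\Lambda\Lambda'$ is diagonal with entries in $\{0,1\}$, and $\Lambda^{r+1}=0$. Hence $\Sigma_{\mathcal T}$ has eigenvalues in $[(r+1)^{-2},4]$ and at most $4k_U$ nonzero entries per row. Also $\Lambda\mathbf 1_i=\mathbf 1_{i-1}$ and $\Lambda\mathbf 1_0=0$, so
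$$\mathbf 1_0'\Sigma_{\mathcal T}^{-1}\mathbf 1_r=\mathbf 1_0'(\mathbf 1_0+\dots+\mathbf 1_r)=1.\tag{5.2}$$
Let $Q$ be a further set of $q_Q^2$ series, and let $\mathbf 1_Q$ be the positive constant unit vector on $Q$.

*Confounders.* Let $z$ consist of $N$ groups of $M=\lfloor d/(2N)\rfloor$ series. For each group $j$, draw the following, all independently:

- a uniformly random member $J_j$ of the group;
- a vector $f_j\in\mathbb R^{\mathcal T}$ equal to $n^{-1/2}$ on a uniformly random $q_P$-subset of $P$, and zero elsewhere;
- a vector $g_j\in\mathbb R^Q$ equal to $n^{-1/2}$ on a uniformly random $q_Q$-subset of $Q$, and zero elsewhere.

Let $F$ and $G$ have $f_j$ and $g_j$ in column $J_j$, with all other columns zero. Then
$$\mathbb Ef_j=n^{-1/2}\mathbf 1_r,\qquad\mathbb Eg_j=n^{-1/2}\mathbf 1_Q,\qquad\|F\|_F^2+\|G\|_F^2\le2Nq_Q/n\to0.\tag{5.3}$$
Set $\iota=1$ if $\kappa_A\ge\kappa_U$, and $\iota=0$ otherwise. The matrix $F$ will enter the slopes when $\iota=1$ and the innovation covariance when $\iota=0$.

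*Direct effects.* Put
$$\delta=N/n,\qquad \nu=(\Sigma_{\mathcal T}+\iota\,\mathbb EFF')^{-1}\mathbf 1_r,\qquad \nu_0=\mathbf 1_0'\nu.$$
By (5.2) and (5.3), $\|\nu\|_2\le C$ and $\nu_0\to1$. For a sign $\sigma\in\{-1,1\}$, define
$$\bar\Theta=\delta\,\mathbf 1_Q\big((1+\sigma)\nu_0,\ -\sigma\nu'\big).$$
This matrix may be too dense, so we thin it. Let $\alpha=\min\{1,\kappa_A/q_Q^2\}$ and $\Theta_{ij}=\bar\Theta_{ij}\zeta_{ij}/\alpha$. The $\zeta_{ij}$ are Bernoulli($\alpha$), independent of each other and of $(F,G)$.

*The VAR.* Writing $\xi_t$ for the series in $\mathcal T$, set
$$\begin{aligned}x_t&=u_{x,t},\qquad z_t=u_{z,t},\\ \xi_t&=\mathbf 1_0x_{t-1}+\iota Fz_{t-1}+u_{\mathcal T,t},\\ w_{Q,t}&=\Theta\,(x_{t-2},\xi_{t-1}')'+\sigma Gz_{t-1-\iota}+u_{Q,t}.\end{aligned}\tag{5.4}$$
Next aggregate $Q$ in $h-1$ rounds. In round $i$, split the current series into sets of size $c_i$. For each set, create a new series equal to $c_i^{-1/2}$ times the lagged sum over that set, plus its own innovation. The single series created in the last round is $y$.

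For large $n$, this uses fewer than $d$ series. The rest are white noise. The matrix $\Sigma_u$ is the identity, except that
$$\operatorname{Var}(u_{\mathcal T,t})=\Sigma_{\mathcal T},\qquad\operatorname{Cov}(u_{\mathcal T,t},u_{z,t})=(1-\iota)F.$$
Thus $\Sigma_u=I$ when $r=0$ and $\iota=1$.

By construction, $y_{t+h}$ equals $\mathbf 1_Q'w_{Q,t+1}$ plus later innovations. Substituting (5.4) gives
$$\theta_j=0\quad(j\ne2),\qquad\theta_2=(1+\sigma)\,\nu_0\,\delta\,\frac{\sum_{i\in Q}\zeta_{i1}}{\alpha q_Q^2}.\tag{5.5}$$
For $\sigma=-1$, non-causality holds exactly. For $\sigma=1$, we have $\theta_2/\delta\to2$ in prior probability, since $\alpha q_Q^2\to\infty$.

## 6 Conclusion

For Gaussian VARs in the square-root sparsity range, the index $s_h$ governs root-$n$ inference on Granger causality at a fixed horizon. The growth condition of DW can be replaced by $s_h\log d=o(\sqrt n)$ after a calibration step. Under the restrictions of Theorem 4.3, no procedure extends to $s_h/\sqrt n\to\infty$.

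The lower bound also applies to any larger class that contains these Gaussian models. The upper bound is proved only for Gaussian innovations. The remaining factor $\log d$ is not resolved here.

# Appendix

## A.1 Guide to the appendix

Section A.2 proves the results of Section 4. It relies on five lemmas, stated in Section A.3 and proved in Section A.4. Throughout, $n$ is sufficiently large. Uniformity follows by arguing along an arbitrary sequence of models in $\mathcal M_n$.

We write TV for total variation distance and KL for Kullback–Leibler divergence. We use $\mathrm{TV}\le\sqrt{\mathrm{KL}}$, $\mathrm{TV}\le\sqrt{\chi^2}$ and $\|B\|_2^2\le\|B\|_1\|B\|_\infty$. We also use that a common Markov kernel cannot increase TV or $\chi^2$.

## A.2 Proofs of main results

**Proof of Lemma 4.1.** The argument combines the selector of Candès and Tao (2007), a sup-norm bound in the manner of Lounici (2008), and thresholding as in Bickel and Levina (2008). By Lemma A.2, we may treat the pieces as independent.

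*Slopes.* By Lemma A.3 and a union bound, with probability tending to one the columns of $\hat\Pi$ have bounded norm and
$$\|\Gamma\hat\Pi v_i-v_i\|_\infty\le C\sqrt\ell\,\lambda\qquad\text{for all }i\le dp.$$
Put $\hat M=\operatorname{avg}Z_tW_t'$ on fold 2. Lemma A.1 then gives, with probability tending to one,
$$\|\hat M-I\|_{\max}\le C\sqrt\ell\,\lambda,\qquad\|\operatorname{avg}Z_tu_{t+1}'\|_{\max}\le C_1\lambda.$$

On this event, each true row $a$ is feasible in Step 2. Let $a+\Delta$ be the minimizer, so that $\|\hat M\Delta\|_\infty\le2C_1\lambda$. For $S=\{i:|a_i|>\lambda\}$, Assumption 4.1(i) gives $|S|\le K\kappa_A$ and $\|a_{S^c}\|_1\le K\kappa_A\lambda$. Since $\|a+\Delta\|_1\le\|a\|_1$,
$$\|\Delta\|_1\le2\|\Delta_S\|_1+2\|a_{S^c}\|_1\le2K\kappa_A(\|\Delta\|_\infty+\lambda).$$
Therefore
$$\|\Delta\|_\infty\le2C_1\lambda+C\kappa_A\sqrt\ell\,\lambda\,(\|\Delta\|_\infty+\lambda).$$
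Condition 4.1 gives $\kappa_A\sqrt\ell\,\lambda\to0$, so $\|\Delta\|_\infty\le3C_1\lambda$.

If an estimate of $a_i$ has error at most $\epsilon$, hard-thresholding it at $2\epsilon$ leaves an error of at most $3\min\{|a_i|,\epsilon\}$. Hence
$$|\hat a_i-a_i|\le C\min\{|a_i|,\lambda\}\le C|a_i|^\mu\lambda^{1-\mu}.$$
Summing over rows and over columns proves the bounds for $\hat{\mathbf A}$. Each row also has squared $\ell_2$ error at most $C\kappa_A\lambda^2$.

*Covariance.* Given the slope error matrix $E$, the residual second-moment matrix on fold 3 has mean $\Sigma_u+E\operatorname{Var}(W_t)E'$. The entries of the second term are at most $C\kappa_A\lambda^2=o(\lambda)$ in absolute value. By Lemma A.1, the entrywise error is therefore at most $C_2\lambda$ with probability tending to one. The same thresholding argument completes the proof. ∎

**Proof of Theorem 4.2.** Consider one evaluation half, and again treat the pieces as independent. Work on the event of Lemma 4.1. Its operator-norm bounds give
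$$\|\hat\beta-\beta\|_2+\|\hat\pi_j-\pi_j\|_2\le C(\kappa_A+\kappa_U)\lambda=o(\ell^{-1/2}).$$
They also show that either matrix $D$ in Step 4 of the estimator has columns of bounded norm. Lemma A.3 therefore applies with $\varrho=\ell^{-1/2}$. In particular, $\tilde\beta$ and $\tilde\pi_j$ are consistent in $\ell_2$.

*Step 1: Bias when $\hat\beta$ is calibrated.* Let $a=\mathbf B'v_{x,j}$, $\hat a=\hat{\mathbf B}'v_{x,j}$ and $\omega=\mathbf S^{-1}a$. By (3.1), $\omega'$ is a row of $\Sigma_{UW}^{-1}$, so $\|\omega\|_1\le Kk_W$. From (3.2),
$$\hat\pi_j-\pi_j=(\hat{\mathbf C}-\mathbf C)'\omega+\hat{\mathbf C}'\hat{\mathbf S}^{-1}\big\{\hat a-a-(\hat{\mathbf S}-\mathbf S)\omega\big\}.$$
The first term has $\ell_1$ norm at most $C\kappa_Ak_W\lambda$. The vector in braces has $\ell_1$ norm at most $C(\kappa_A+\kappa_Uk_W)\lambda$. Thus $\hat\pi_j-\pi_j=Dv$ for some $v$ with $\|v\|_1\le Cs_h\lambda$. Lemma A.3 gives
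$$|(\tilde\pi_j-\pi_j)'\Gamma(\tilde\beta-\beta)|\le\|v\|_1\|D'\Gamma(\tilde\beta-\beta)\|_\infty\le Cs_h\lambda^2.\tag{A.1}$$

*Step 2: Bias when $\hat\pi_j$ is calibrated.* Telescoping gives
$$(\hat\beta-\beta)'=\sum_{i=0}^{h-1}\big\{v_1'\mathbf A^i(\hat{\mathbf A}-\mathbf A)\big\}\hat{\mathbf A}^{h-1-i}.$$
For $i<h$, we have $\|\mathbf A^i\|_\infty\le CL_h$. This is trivial for $h=1$, follows from (4.4) for $h=2$, and follows from Assumption 4.1(ii) for $h\ge3$. Each vector in braces therefore has $\ell_1$ norm at most $CL_h\kappa_A\lambda$.

So $\hat\beta-\beta=Dv$ with $\|v\|_1\le Cs_h\lambda$. Since $\|D'\Gamma(\tilde\pi_j-\pi_j)\|_\infty\le C\lambda$, the left side of (A.1) is again at most $Cs_h\lambda^2$.

*Step 3: Expansion.* We have
$$\hat\eta_{j,t}\hat e_t-\eta_{j,t}e_t=(\tilde\pi_j-\pi_j)'X_t\,e_t+\tilde\pi_j'X_t\,(\beta-\tilde\beta)'X_t.$$
Condition on the training folds. In each product, one coefficient vector is bounded and the other tends to zero. By Lemma A.1, the centered average is $o_p(n^{-1/2})$. The mean is controlled by (3.3) and Steps 1 and 2.

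This proves the expansion on one half. By Lemma A.2, it also holds under the true law. Averaging over the two halves gives the stated expansion.

*Step 4: Variance and normality.* For every $m$, either $\mathbb E[\eta_te_{t+m}]=0$ or $\mathbb E[\eta_{t+m}e_t]=0$. The Gaussian fourth-moment formula therefore gives
$$V=\sum_{|m|<h}\mathbb E[e_te_{t+m}]\,\mathbb E[\eta_t\eta_{t+m}'].$$
Lemma A.1 and $\ell_2$ consistency show that each factor is estimated consistently. Hence $\hat V-V=o_p(1)$.

By the same calculation, $U_te_t$ has long-run variance $\Omega=\operatorname{Var}(e_1,\dots,e_p)\otimes\Sigma_u$. Each $e_t$ contains the new innovation $u_{y,t+h}$, so its variance given earlier errors is at least $1/K$. The first Kronecker factor thus has determinant at least $K^{-p}$ and bounded norm. The eigenvalues of $\Omega$ therefore lie in $[c,C]$.

The same holds for $V$. It is a principal submatrix of $\Sigma_{UW}^{-1}\Omega\Sigma_{UW}^{\prime-1}$, and both $\Sigma_{UW}$ and its inverse have bounded operator norm.

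Finally, $\eta_te_t$ is centered, stationary and $(p+h)$-dependent. A centered $m$-dependent array with fixed $m$, bounded fourth moments, and partial-sum variance of order $n$ obeys the central limit theorem (Berk, 1973). The Cramér–Wold device and Slutsky's lemma finish the proof. ∎

**Proof of Theorem 4.3.** We use the two priors of Section 5, indexed by $\sigma$. Constants in this proof do not depend on $K$.

*Step 1: The thinned entries are small.* We have $|\bar\Theta_{ij}|\le C\delta/q_Q$ and
$$\frac1{\alpha q_Q}=\max\Big\{\frac1{q_Q},\frac{q_Q}{\kappa_A}\Big\}\le\max\Big\{\frac{2\kappa_A}N,\frac N{\kappa_A^2}\Big\}.$$
Using $N\ge\sqrt n$, we obtain
$$\sqrt n\max_{i,j}\frac{|\bar\Theta_{ij}|}\alpha\le C\max\Big\{\frac{\kappa_A}{\sqrt n},\frac{N^3}{n\kappa_A^2}\Big\}\to0.\tag{A.2}$$
Since $\|\nu\|_2\le C$, we also have $\sum_{i,j}\bar\Theta_{ij}^4\le C\delta^4/q_Q^2$. When $\alpha<1$, this gives
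$$\frac{n^2}{\alpha^2}\sum_{i,j}\bar\Theta_{ij}^4\le C\Big(\frac{N^3}{n\kappa_A^2}\Big)^2\to0.\tag{A.3}$$

*Step 2: The priors concentrate on $\mathcal M_n$.* The number of nonzero entries in a row of $F$ is binomial with mean at most $2\kappa$. The counts for rows of $G$, and for rows and columns of $\Theta$, are bounded by binomial variables with means at most $(r+2)\kappa_A$.

There are $o(\sqrt n)$ such counts, and $\kappa_A\ge n^{1/4}$. By Chernoff's inequality, all are at most twice these bounds with probability tending to one. Columns of $F$ and $G$ always have at most $q_Q\le\kappa_A$ nonzero entries. We verify Assumption 4.1 on this event.

Call the entries of $F,G,\Theta$ *weak*. By (A.2), each is at most $n^{-1/2}\le\lambda$ in absolute value. Their absolute sum in any row or column is at most $C\kappa/\sqrt n=o(1)$.

*Part (i).* The matrix $F$ enters the slopes only when $\kappa=\kappa_A$. So weak entries contribute at most $C\kappa_A\lambda^\mu=Ck_A$ to any sum of $\mu$th powers. The other entries contribute at most $\max_i\{b_0,c_i\}^{1-\mu/2}\le8k_A$.

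*Part (ii).* Assign $x$ and the unused series to layer $0$, $z$ to layer $1-\iota$, $\mathcal T$ to layer $1$, and $Q$ to layer $2$. Assign aggregation round $i$ to layer $2+i$. A lag-$m$ coefficient always leads exactly $m$ layers upward. Hence $\mathbf A^m=0$ for $m\ge h+p+1$. Also $\|A_1\|_2,\|A_2\|_2\le2$.

Each block of the remaining powers is a sum of boundedly many products of $A_1$ and $A_2$. Each product passes through any layer at most once. Absolute row sums are $\sqrt{c_i}$ in layer $2+i$ and at most $2$ elsewhere. Absolute column sums are at most $\sqrt{b_0}+1$ in layer $0$ and at most $1$ elsewhere. Therefore
$$\|\mathbf A^m\|_2\le C,\qquad\|\mathbf A^m\|_\infty\le Cq_Q\le Ck_A,\qquad\|\mathbf A^m\|_1\le Ck_A.$$
Part (ii) follows once $K\ge C\varphi^{-(h+p)}$.

*Part (iii).* The eigenvalue bounds follow from those for $\Sigma_{\mathcal T}$ and from (5.3). The matrix $F$ enters $\Sigma_u$ only when $\kappa=\kappa_U$. It then contributes at most $C\kappa_U\lambda^{\mu_u}=Ck_U$ per row. The contribution of $\Sigma_{\mathcal T}$ is also at most $Ck_U$.

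*Part (iv).* By (3.1), it suffices to bound the $\ell_1$ norm of $a=\Sigma_u^{-1}v$ for every column $v$ of $I$, $A_1$ or $A_2$. Such a column has $\|v\|_2\le2$ and $\|v_{\mathcal T^c}\|_1\le1$. First,
$$\|a_{\mathcal T}\|_1\le|\mathcal T|^{1/2}\|a\|_2\le Cq_P.$$
Next, the rows of $\Sigma_ua=v$ outside $\mathcal T$ give
$$\|a_{\mathcal T^c}\|_1\le1+\|F\|_\infty\|a_{\mathcal T}\|_1\le Cq_P.$$
Since $q_P\le2k_W$, part (iv) holds.

*Step 3: Reduction to independent observations.* Let $l(i)$ be the layer of series $i$. Innovations are correlated only within layers. The vector $(w_{i,\tau+l(i)})_{i\le d}$ is a function of $(u_{i,\tau+l(i)})_{i\le d}$. Given the parameters, these vectors are therefore i.i.d. over $\tau$. The sample is a function of $n'=n+h+1$ of them.

The unused series and those above layer $2$ are generated from the others by a kernel free of the unknown parameters. It thus suffices to consider $n'$ copies of $(x,z,\xi,w_Q)$, where
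$$\xi=\mathbf 1_0x+V_1,\qquad w_Q=\Theta\,(x,\xi')'+\sigma V_2,\tag{A.4}$$
with $V_1=\iota Fz+u_{\mathcal T}$ and $V_2=Gz+\sigma u_Q$.

*Step 4: Removing the thinning.* There is nothing to do if $\alpha=1$. Otherwise condition on $(F,G)$ and on all copies of $(x,z,\xi)$. These are independent of $\Theta$. The copies of $w_Q$ then form a Gaussian regression with coefficient $\Theta$, a known offset, and identity noise covariance.

The regressor $(x,\xi')'$ has bounded covariance and dimension $o(\sqrt n)$. The expected squared Frobenius error of its sample second-moment matrix is therefore $o(1)$. So its Gram matrix has norm at most $Cn$ with probability tending to one.

Lemma A.4, together with (A.2) and (A.3), now shows that replacing $\Theta$ by $\bar\Theta$ changes the mixture law by $o(1)$ in TV.

*Step 5: Removing the confounders.* Given $(F,G)$, the variable $x$ is independent of $(V_1,V_2,z)$. The latter vector has covariance
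$$\begin{pmatrix}\operatorname{diag}(\Sigma_{\mathcal T},I)+\sum_jY_j&H\\H'&I\end{pmatrix},\qquad H=\begin{pmatrix}F\\G\end{pmatrix},\quad Y_j=\begin{pmatrix}\iota f_jf_j'&f_jg_j'\\g_jf_j'&g_jg_j'\end{pmatrix}.\tag{A.5}$$
By Lemma A.5, we may replace $H$ by zero and each $Y_j$ by its mean, at a further cost of $o(1)$ in TV.

Under the resulting Gaussian law, $x$, $z$ and $(V_1,V_2)$ are independent. By (5.3),
$$\operatorname{Var}(V_1)=\Sigma_{\mathcal T}+\iota\,\mathbb EFF',\qquad\operatorname{Cov}(V_2,V_1)=\delta\mathbf 1_Q\mathbf 1_r'.$$
Thus $V_3=V_2-\delta\mathbf 1_Q\nu'V_1$ is centered Gaussian and independent of $(x,z,V_1)$. Substituting $\bar\Theta$ into (A.4) gives
$$\xi=\mathbf 1_0x+V_1,\qquad w_Q=\delta\nu_0\mathbf 1_Qx+\sigma V_3.$$
This law does not depend on $\sigma$. The two original mixtures are therefore within $o(1)$ of each other in TV.

*Step 6: Conclusion.* Condition both priors on the event in Step 2. Condition the prior with $\sigma=1$ also on $\theta_2\ge N/n$, which has probability tending to one by (5.5). This changes each mixture by $o(1)$.

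The priors are now supported on the null and the alternative, respectively. The sum of the two average error probabilities of any test is at least $1-\mathrm{TV}=1-o(1)$. This proves (i).

For (ii), take
$$N=\big\lceil\sqrt n\,\min\{s_h/\sqrt n,\ d/n\}^{1/4}\big\rceil.$$
Then $N/\sqrt n\to\infty$, $N\le s_h$ and $N^2=o(d)$. Also $N^3=o(ns_h)$, and $s_h\le\kappa_A^2$. So (4.3) holds. If $\hat\theta$ were uniformly root-$n$ consistent, the test that rejects when $\hat\theta_2>N/(2n)$ would contradict (i). ∎

## A.3 Auxiliary lemmas

Lemmas A.1–A.3 assume Assumption 4.1 and Condition 4.1.

**Lemma A.1.** *The covariance matrix of any finite stretch of $\{w_t\}$ has eigenvalues in $[c,C]$. Let $a_t$ and $b_t$ be time-invariant linear forms in a window of fixed length around $t$, with coefficient vectors of bounded $\ell_2$ norm. Let $R$ be the sum of $a_tb_t-\mathbb Ea_tb_t$ over $m$ consecutive dates. Then*
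$$\mathbb ER^2\le Cm,\qquad\mathbb Ee^{sR}\le e^{Cms^2}\quad\text{for }|s|\le c.$$
*In particular, if $m\asymp n$, then $\mathbb P(|R|/m>C\lambda)\le2d^{-3}$ for $C$ large enough.*

**Lemma A.2.** *The joint law of the pieces in Section 3.3 is within $o(1)$ in TV of the product of their marginal laws.*

**Lemma A.3.** *Suppose the blocks in (3.4) are independent, and $b^0$ and $D$ are fixed. Let $D$ have at most $Cd$ columns, each of $\ell_2$ norm at most $C$. Suppose*
$$\ell^{-1/2}\le\varrho\le C,\qquad\lambda_{\max}(\Gamma)\|b^0-b^*\|_2\le\lambda_{\min}(\Gamma)\varrho.$$
*Then $\|\bar b-b^*\|_2\le2\varrho$, and with probability at least $1-d^{-2}$,*
$$\|D'\Gamma(\bar b-b^*)\|_\infty\le C\varrho\sqrt\ell\,\lambda.$$

**Lemma A.4.** *Let $\|L\|_2^2\le m$. Let $\vartheta_i=\bar\vartheta_i\zeta_i/\alpha$, where the $\zeta_i$ are independent Bernoulli($\alpha$) and $m\bar\vartheta_i^2\le\alpha^2$ for all $i$. Then*
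$$\chi^2\big(\mathbb E\,\mathcal N(L\vartheta,I)\,\big\|\,\mathcal N(L\bar\vartheta,I)\big)\le\exp\Big(\frac{m^2}{\alpha^2}\sum_i\bar\vartheta_i^4\Big)-1.$$

**Lemma A.5.** *In the setting of Section 5, draw $(F,G)$ once and then draw $n'$ independent centered Gaussian vectors with covariance (A.5). Their joint law is within $o(1)$ in TV of $\mathcal N(0,\bar\Sigma)^{\otimes n'}$. Here $\bar\Sigma$ is (A.5) with $H=0$ and with each $Y_j$ replaced by its mean.*

## A.4 Proofs of lemmas

**Proof of Lemma A.1.** On the unit circle, $\|\Psi(z)\|_2\le K/(1-\varphi)$ and $\|\Psi(z)^{-1}\|_2\le1+pK$. The spectral density of $w_t$ thus has eigenvalues in $[c,C]$, which proves the first claim.

It follows that the $m$-vectors $(a_t)$ and $(b_t)$ can be written as $M_a\varepsilon$ and $M_b\varepsilon$, with $\varepsilon$ standard normal and $\|M_a\|_2,\|M_b\|_2\le C$. Diagonalize the symmetric part of $M_a'M_b$. This expresses $R$ as a sum of at most $2m$ independent centered $\chi^2_1$ variables with bounded weights.

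The variance bound follows. The exponential bound follows from $\mathbb Ee^{s(\chi_1^2-1)}\le e^{2s^2}$ for $|s|\le1/4$. Markov's inequality with $s=\pm\lambda$ gives the tail bound. ∎

**Proof of Lemma A.2.** The KL divergence of the joint law from the product is the sum, over pieces, of the mutual information between a piece and all earlier ones. Since $W_t$ is Markov, each term is at most the mutual information between $W_0$ and $W_\ell$.

That quantity equals $-\frac12\sum_{i\le dp}\log(1-\rho_i^2)$, where the $\rho_i$ are the canonical correlations. They satisfy $\rho_i\le C\|\mathbf A^\ell\|_2\le Cd^{-2}$. There are at most $n\le d$ pieces, so the total is $O(d^{-2})$. ∎

**Proof of Lemma A.3.** Each $b_\tau$ is within $\varrho$ of $b^0$, and $\|b^0-b^*\|_2\le\varrho$. This proves the first claim.

Write $D'\bar g_\tau(b_\tau)=m_\tau+\varepsilon_\tau$, where $m_\tau=D'\Gamma(b^*-b_\tau)$ is the mean given earlier blocks. Then $\|m_\tau\|_\infty\le C\varrho$. Condition 4.1 gives $\gamma\varrho\asymp\log d/\sqrt n\to0$, and hence also $\gamma/\ell\to0$. By Lemma A.1,
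$$\mathbb E\big[e^{\pm\gamma\varepsilon_{\tau,i}}\mid\text{earlier blocks}\big]\le e^{C\gamma^2/\ell}\le e^{C\gamma^2\varrho^2}.\tag{A.6}$$
The choice of $b_\tau$ ensures
$$\sinh(\gamma S_{\tau-1})'m_\tau=a_\tau'\Gamma(b^*-b^0)-\varrho\frac{a_\tau'\Gamma a_\tau}{\|a_\tau\|_2}\le0.\tag{A.7}$$

Let $\Phi_\tau=\sum_i\cosh(\gamma S_{\tau,i})$. For $|s|\le1$,
$$\cosh(a+s)\le(1+s^2)\cosh a+s\sinh a.$$
Combining this inequality with (A.6) and (A.7) gives $\mathbb E\Phi_\tau\le e^{C\gamma^2\varrho^2}\mathbb E\Phi_{\tau-1}$. Since $T\gamma^2\varrho^2=\log d$, we obtain $\mathbb E\Phi_T\le d^C$.

By (A.6) alone, the same bound holds with $\sum_\tau\varepsilon_\tau$ in place of $S_T$. Markov's inequality shows that both vectors have sup norm at most $C\log d/\gamma$ with probability at least $1-d^{-2}$. On that event,
$$\|D'\Gamma(b^*-\bar b)\|_\infty=\frac1T\Big\|S_T-\sum_\tau\varepsilon_\tau\Big\|_\infty\le\frac{C\log d}{\gamma T}\le C\varrho\sqrt\ell\,\lambda.\qquad∎$$

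**Proof of Lemma A.4.** Let $Z\sim\mathcal N(\vartheta,I/m)$. Adding independent $\mathcal N(0,I-LL'/m)$ noise to $LZ$ produces $\mathcal N(L\vartheta,I)$. It therefore suffices to bound the divergence for $Z$.

Let $\Delta=\vartheta-\bar\vartheta$, and let $\tilde\Delta$ be an independent copy. For $Z$,
$$1+\chi^2=\prod_i\mathbb E\exp(m\Delta_i\tilde\Delta_i).$$
We have $\mathbb E\Delta_i=0$, $\mathbb E\Delta_i^2\le\bar\vartheta_i^2/\alpha$ and $m|\Delta_i\tilde\Delta_i|\le1$. Since $e^s\le1+s+s^2$ for $|s|\le1$, the $i$th factor is at most $1+m^2\bar\vartheta_i^4/\alpha^2$. ∎

**Proof of Lemma A.5.** Put $\phi_j=(f_j',g_j')'$, so that $\|Y_j\|_F\le\|\phi_j\|_2^2\le2q_Q/n$. By (5.3), all covariance matrices compared below have eigenvalues in a fixed compact subset of $(0,\infty)$.

*Step 1: Replacing $Y_j$ by its mean.* For such matrices, the KL divergence between centered Gaussian laws is at most $C$ times the squared Frobenius distance between the covariances. The $Y_j$ are independent. By convexity, the KL divergence between the two mixtures is therefore at most
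$$Cn'\,\mathbb E\Big\|\sum_j(Y_j-\mathbb EY_j)\Big\|_F^2\le CNq_Q^2/n\to0.$$

*Step 2: Reduction to a spherical reference law.* The covariance is now $\bar\Sigma+E$, where
$$E=\begin{pmatrix}0&H\\H'&0\end{pmatrix}.$$
Choose a constant $c_0>0$ with $\bar\Sigma\succeq c_0I$. Adding independent $\mathcal N(0,\bar\Sigma-c_0I)$ noise is a Markov kernel. It thus suffices to compare the mixture of $\mathcal N(0,c_0I+E)^{\otimes n'}$ with $\mathcal N(0,c_0I)^{\otimes n'}$.

Let tildes denote an independent draw from the prior. Gaussian integration gives
$$1+\chi^2=\mathbb E\det(I-c_0^{-2}E\tilde E)^{-n'/2}=\mathbb E\det(I-R)^{-n'},\qquad R=c_0^{-2}H\tilde H'.$$
The second equality uses $E\tilde E=\operatorname{diag}(H\tilde H',H'\tilde H)$ and Sylvester's determinant identity.

*Step 3: Bounding the determinant.* Let $\mathcal C=\{j:J_j=\tilde J_j\}$. Then
$$R=c_0^{-2}\sum_{j\in\mathcal C}\phi_j\tilde\phi_j',\qquad \|R\|_F\le C|\mathcal C|q_Q/n=o(1).$$
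Since $|\operatorname{tr}R^m|\le\|R\|_F^m$ for $m\ge2$, expanding the logarithm gives
$$-\log\det(I-R)\le\operatorname{tr}R+\|R\|_F^2.$$
By (5.1), $n'\|R\|_F^2\le C|\mathcal C|Nq_Q^2/n\le|\mathcal C|$. Also $n'\operatorname{tr}R\le C\sum_{j\in\mathcal C}O_j$, where $O_j=n\phi_j'\tilde\phi_j$.

Each $O_j$ is a sum of two independent overlaps. Each overlap $O$ is the size of the intersection of two random $q$-subsets of a set of size $q^2$. It satisfies
$$\mathbb E\binom Om\le\binom qmq^{-m}\le\frac1{m!},$$
so $\mathbb Es^O\le e^{s-1}$ for $s\ge1$. Hence $\mathbb Ee^{1+CO_j}\le C'$ for a constant $C'$.

The events $\{J_j=\tilde J_j\}$ have probability $1/M$. They and the variables $O_j$ are mutually independent. Therefore
$$1+\chi^2\le\mathbb E\exp\Big\{\sum_{j\in\mathcal C}(1+CO_j)\Big\}\le\Big(1+\frac{C'}M\Big)^N.$$
The right side tends to one, because $N/M=O(N^2/d)\to0$. ∎
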